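# Optimal Sparsification of the Metric Quadratic Semi-Assignment Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study quadratic semi-assignment problems with $m$ objects, $n$ locations, nonnegative flows, and distances that form a metric. We prove that the flows can be reweighted so that only $O(\varepsilon^{-2}m\log n)$ pairs of objects interact, while the quadratic cost of every assignment is preserved within a factor $1\pm\varepsilon$. For $n\ge4$ and $\varepsilon\le1/400$, the number of pairs needed in the worst case is $\Theta(\min\{m^2,\varepsilon^{-2}m\log n\})$. The optimal upper bound is an existence result. We also give a randomized polynomial-time algorithm that keeps $O(\varepsilon^{-2}m\log m\log(mn))$ pairs. For each fixed metric and linear cost, with high probability, it preserves all quadratic costs within a factor $1+\varepsilon$ and does not lower the standard LP bound.

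**Keywords:** quadratic semi-assignment, metric labeling, sparsification, LP relaxation

## 1 Introduction

Let $M$ be a set of $m\ge2$ objects and $N$ a set of $n\ge2$ locations. The *quadratic semi-assignment problem* (QSAP) is

$$
\mathrm{OPT}(a,f):=\min_{\sigma:M\to N}\ \sum_{i\in M}a_{i\sigma(i)}+Q_f(\sigma),\qquad
Q_f(\sigma):=\sum_{\{i,j\}\subseteq M}f_{ij}\,d(\sigma(i),\sigma(j)).
$$

We assume that the *flow* $f$, indexed by unordered pairs of objects, is nonnegative and that $d$ is a metric on $N$. This case is also known as *metric labeling* [13].

The standard mixed integer programming (MIP) formulation [8, 11] has assignment variables $x_{ik}$ and a block of $n^2$ product variables for each pair with $f_{ij}>0$. Its LP relaxation is strong, but it can have $\Theta(m^2n^2)$ variables. In search of a cheaper bound, Saito [17] used the symmetry of $d$ to shrink each block to $n(n+1)/2$ variables. This leaves the order of magnitude as it was, and his experiments show some loss in the bound.

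We show that symmetry, combined with the triangle inequality, does change the order of magnitude once a relative error $\varepsilon\in(0,1]$ is allowed. The saving is in the number of blocks.

- Every flow can be replaced by one supported on $O(\varepsilon^{-2}m\log n)$ of its pairs, with all values $Q_f(\sigma)$ preserved within $1\pm\varepsilon$ (Theorem 9). Either formulation then has $O(\varepsilon^{-2}mn^2\log n)$ variables.
- For $n\ge4$ and $\varepsilon\le1/400$, some instances need $\Omega(\min\{m^2,\varepsilon^{-2}m\log n\})$ pairs (Theorem 10).
- A flow on $O(\varepsilon^{-2}m\log m\log(mn))$ pairs can be computed in randomized polynomial time without reading $d$ or $a$. For each fixed $d$ and $a$, with high probability, it preserves all quadratic costs within $1+\varepsilon$ and its standard LP bound is at least the original one (Theorem 14).

For $n=2$ the first question is that of cut sparsification. Benczúr and Karger [7] obtained $O(\varepsilon^{-2}m\log m)$ pairs. Batson, Spielman, and Srivastava [6] obtained $O(\varepsilon^{-2}m)$, which is optimal [2]. A cut sparsifier works for every metric that embeds isometrically in $\ell_1$, but for general $d$ this route loses a factor $O(\log n)$ in the cost [9]. Sparsification of binary constraints over a fixed domain is studied in [10].

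The closest result that we know for general metrics is due to Jambulapati, Lee, Liu, and Sidford [12]. Embedding $d$ in $\ell_\infty^n$ makes $Q_f$ a restriction of a sum of seminorms on $\mathbb R^{mn}$. Their theorem then gives $O(\varepsilon^{-2}mn\log(mn/\varepsilon)\log^{2.5}(mn))$ pairs, which saves nothing when $n\ge m$. Theorem 9 improves the dependence on $n$ exponentially and has no factor $\log m$. The LP statement needs a separate argument, since subsampling can destroy the value of LP relaxations of other constraint satisfaction problems [4].

Section 2 gives the definitions. Section 3 constructs auxiliary forests, and Section 4 uses them to prove the main estimate. Section 5 derives the matching upper and lower bounds. Section 6 treats the algorithm and the LP relaxation.

## 2 Sparsifiers and the distance cone

All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. For an assignment $\sigma$ and a pair $e=\{i,j\}$, write $d^\sigma_e:=d(\sigma(i),\sigma(j))$.

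**Definition 1.** A flow $f'$ is an *$\varepsilon$-sparsifier* of $f$ for $d$ if $\operatorname{supp}f'\subseteq\operatorname{supp}f$ and
$$|Q_{f'}(\sigma)-Q_f(\sigma)|\le\varepsilon Q_f(\sigma)\qquad(\sigma:M\to N).$$

Neither of the two main axioms of a metric can be omitted.

**Proposition 2.** *Let $\varepsilon<1$. If either the triangle inequality or symmetry is dropped (with flows on ordered pairs in the latter case), there are instances with $n\le3$ for which every $\varepsilon$-sparsifier has $\lfloor m^2/4\rfloor$ pairs.*

*Proof.* Split $M$ evenly into $M_1,M_2$, and put unit flow on each $(i,j)\in M_1\times M_2$. It suffices to make any given pair $(i,j)$ the only one with positive cost.

In the first case let $n=3$, with $d(1,3)=d(3,1)=1$ and all other values zero. Place $i$ at 1, $j$ at 3, and the rest at 2.

In the second case let $n=2$, with $d(1,2)=1$ and all other values zero. Place $i$ and $M_2\setminus\{j\}$ at 1, and the rest at 2. □

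We work with the *distance cone*
$$\mathcal C:=\Big\{\sum_\sigma\mu_\sigma d^\sigma\ \Big|\ \mu\ge0\Big\}.$$
It is generated by the image of the symmetric quadratic semi-assignment polytope of [17] under the linear map that records the distance of each pair. Every $c\in\mathcal C$ is a pseudometric on $M$.

For a nonempty set $E$ of pairs and lengths $\ell\in\mathbb R_{>0}^E$, put
$$\mathcal C(\ell):=\{c\in\mathcal C\mid c_e\le\ell_e\ \ (e\in E)\}.$$
The *width* of $F\subseteq E$ is
$$\operatorname{wd}(F):=\mathbb E\max_{c\in\mathcal C(\ell)}\sum_{e\in F}s_e\frac{c_e}{\ell_e},$$
where the $s_e$ are independent uniform signs. Width is subadditive over partitions of $F$. Our main estimate is $\operatorname{wd}(E)=O(\sqrt{|E|\,m\log n})$ for every $\ell$.

We close this section with the sources of our techniques.

- Bounding the volume of a body of admissible reweightings, and then extracting a partial coloring, is the scheme of Reis and Rothvoss [15], also used in [5]. We obtain the volume bound differently, from the width. The pigeonhole extraction is classical in discrepancy theory [18].
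- Splitting a graph into mildly expanding parts is used in a similar way in [1].
- Lemma 5 is a variant of the information bound of Russo and Zou [16].
- Sampling by scale with hashed identifiers is familiar from streaming algorithms [3].
- The layers of Section 6 are the spanner bundles of Koutis [14], with a congestion limit added.

## 3 Frames

Fix $E$ and $\ell$ in this section and the next. Let $\rho$ be the shortest-path distance of $(M,E,\ell)$, with value $\infty$ between components. Then $c\le\rho$ on all pairs for every $c\in\mathcal C(\ell)$. For $\Delta\in2^{\mathbb Z}$, put
$$E_\Delta:=\{e\in E\mid\Delta/2<\ell_e\le\Delta\}.$$

**Definition 3.** A *frame* of scale $\Delta$ is a forest on $M$ whose edges, called *links*, need not belong to $E$. Each link $g$ has a *tolerance* $\omega_g\in(0,1]$ and a *load* $\lambda_g:=\rho_g/(\omega_g\Delta)$. Each link is either *lower* or *upper*, subject to the following conditions.

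(i) Each component formed by the lower links, including each singleton, has a root. The lower path from any node to its root satisfies $\sum\omega_g\le1$ and $\sum\lambda_g\le200n^2$.

(ii) Upper links join roots and have tolerance $1/n$.

The *size* of the frame is $\sum_g(\lambda_g+\sqrt{\lambda_g})$. The frame *covers* a pair if its two ends lie in the same component of the whole forest.

**Lemma 4.** *There are numbers $m_\Delta\ge0$ with $\sum_\Delta m_\Delta=O(m)$ such that, for every $\Delta$ and every $F\subseteq E_\Delta$, some frame of scale $\Delta$ and size at most $m_\Delta$ covers at least half of $F$.*

*Proof.* (a) *Short links.* Put $M_\Gamma:=M$ for all powers of two $\Gamma<\min_e\ell_e$. Recursively, let $M_{2\Gamma}$ be a maximal subset of $M_\Gamma$ with pairwise $\rho$-distances greater than $2\Gamma$. For $i\in M_\Gamma\setminus M_{2\Gamma}$, put $\Gamma_i:=\Gamma$ and choose a parent in $M_{2\Gamma}$ within distance $2\Gamma$. Nodes that are never removed have $\Gamma_i:=\infty$.

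Fix $\Delta$. Join each $i$ with $\Gamma_i<\Delta$ to its parent by a lower link of tolerance $(\Gamma_i/\Delta)^{1/2}/8$. Its load is at most $16(\Gamma_i/\Delta)^{1/2}$. The values $\Gamma_i$ strictly increase from child to parent. Hence every node reaches an ancestor in $M_\Delta$ by a path of length at most $2\Delta$, total tolerance below $1/2$, and total load below 40. These links contribute
$$O\Big(\sum_{i:\Gamma_i<\Delta}(\Gamma_i/\Delta)^{1/4}\Big)\tag{1}$$
to the size. The sum of (1) over all $\Delta$ is $O(m)$.

(b) *Contraction.* Replace the ends of each pair in $F$ by their ancestors in $M_\Delta$. Pairs that become loops are already covered. Delete the loops and then the isolated nodes, and call the resulting multigraph $G$. Let it have $v$ nodes and $p$ edges. We may assume $p>0$.

Adjacent nodes of $G$ are within distance $5\Delta$. So every node of $G$ in $M_{16\Delta}$ has a neighbor outside $M_{16\Delta}$, and no two such nodes share a neighbor. Therefore
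$$v\le v_\Delta:=2|M_\Delta\setminus M_{16\Delta}|,\qquad\sum_\Delta v_\Delta\le8m.\tag{2}$$

(c) *Splitting.* Give each node of $G$ the fixed weight $w(i):=1+(v/p)\deg_G(i)$. The total weight is $3v$. Start with a single part containing all nodes. Suppose a part $U$ has a nonempty subset $S$ with $w(S)\le w(U)/2$ that is joined to $U\setminus S$ by fewer than $\frac{p}{24v}\sqrt{w(S)}$ edges. Then delete these edges and split $U$ into $S$ and $U\setminus S$. Repeat as long as possible.

Charge each $i\in S$ the amount $\frac p{24v}w(i)/\sqrt{w(S)}$. The successive sets $S$ containing $i$ at least halve in weight, and all have weight at least 1. Their values $w(S)^{-1/2}$ therefore sum to less than 4. Thus at most $p/2$ edges are deleted.

Each final part $U$ is connected. Let $B_r$ be a ball of radius $r$ in the hop distance of $G[U]$. If $w(B_r)\le w(U)/2$, the stopping condition and the definition of $w$ give
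$$w(B_{r+1})\ge w(B_r)+\sqrt{w(B_r)}/24.$$
This implies $\sqrt{w(B_{r+1})}\ge\sqrt{w(B_r)}+1/50$. Hence
$$w(B_r)>w(U)/2\quad\text{or}\quad w(B_r)\ge((r+1)/50)^2.\tag{3}$$

(d) *Long links.* For each final part, put $U_0:=U$. Let $U_{h+1}$ be a maximal subset of $U_h$ with pairwise hop distances at least $2^{h+1}$. For $h\ge1$, the balls of radius $2^{h-1}-1$ around the nodes of $U_h$ are disjoint, so at most one of them weighs more than $w(U)/2$. By (3),
$$|U_h|-1=O(4^{-h}w(U)).\tag{4}$$
This also holds for $h=0$.

Put $h^*:=\lceil\log_2n\rceil$. For $0\le h<h^*$, join each node of $U_h\setminus U_{h+1}$ to a parent in $U_{h+1}$ within $2^{h+1}$ hops. Use a lower link of tolerance $2^{-h/2}/8$, whose load is at most $80\cdot2^{3h/2}$. Along a path, these links have total tolerance below $1/2$ and total load at most $124n^{3/2}$. Together with (a), this gives condition (i).

The roots in $U$ are the nodes of $U_{h^*}$. Every node of $U$ is within $2^{h^*+1}$ hops of its root, and $U$ is connected. We can therefore join these roots by a spanning tree of upper links, each of hop length $O(n)$ and load $O(n^2)$.

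By (4), the links added in $U$ contribute
$$O\Big(\sum_{h\ge0}4^{-h}2^{3h/2}w(U)+4^{-h^*}n^2w(U)\Big)=O(w(U))$$
to the size. The total over all parts is $O(v_\Delta)$. Every pair not deleted in (c) is covered, so the lemma follows from (1) and (2). □

## 4 The width of the distance cone

We describe a maximizer $c$ by a short random message from which every $c_e/\ell_e$ can be estimated. The next lemma shows that such estimates cannot correlate strongly with the signs. Here $H$ denotes entropy in nats.

**Lemma 5.** *Let $s\in\{\pm1\}^F$ be uniform, let $Z$ be a discrete random variable on the same probability space, and let $Y_e$ $(e\in F)$ be functions of $Z$. Then*
$$\mathbb E\sum_es_eY_e\le\Big(2H(Z)\sum_e\mathbb EY_e^2\Big)^{1/2}.$$

*Proof.* Put $\bar s_e:=\mathbb E[s_e\mid Z]$. Pinsker's inequality gives $\mathbb E\bar s_e^2\le2I(s_e;Z)$. Independence of the signs gives $\sum_eI(s_e;Z)\le I(s;Z)\le H(Z)$. Since $\mathbb Es_eY_e=\mathbb E\bar s_eY_e$, the claim follows from the Cauchy–Schwarz inequality. □

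**Lemma 6.** *If a frame of scale $\Delta$ and size $S$ covers $F\subseteq E_\Delta$, then $\operatorname{wd}(F)=O(\sqrt{|F|\,S\log n})$.*

*Proof.* Since $\mathcal C$ is a cone, we may rescale $\ell$ so that $\Delta=1$. Throughout, $\delta$ denotes an element of $2^{\mathbb Z}$.

(a) *Rounding an assignment.* Join two locations if their distance is at most $\delta/n$. Let $\pi_\delta$ map each location to a fixed representative of its component. Then $d(k,\pi_\delta(k))\le\delta$ for all $k$.

Call a link $g$ *active* for $(\sigma,\delta)$ if $d_g^\sigma>\omega_g\delta$. Define $\sigma^\delta$ from the roots downward by
$$
\sigma^\delta(i):=\begin{cases}
\pi_\delta(\sigma(i))&\text{if $i$ is a root},\\
\sigma(i)&\text{if the lower link from $i$ to its parent is active},\\
\sigma^\delta(\text{parent of }i)&\text{otherwise}.
\end{cases}
$$
Condition (i) gives $d(\sigma^\delta(i),\sigma(i))\le2\delta$. Put $\tau(i):=(\sigma^\delta(i),\sigma^{2\delta}(i))\in N^2$. A link that is inactive at $\delta$ is also inactive at $2\delta$. Using condition (ii) for upper links, we obtain
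$$\tau\text{ has equal values at the two ends of every inactive link.}\tag{5}$$

For $e=\{i,j\}\in F$, put
$$\alpha_\delta:=\big(d(\sigma^\delta(i),\sigma^\delta(j))-5\delta\big)_+,\qquad\gamma_e(\sigma,\delta):=(\alpha_\delta-\alpha_{2\delta})/\delta .$$
We have $(d_e^\sigma-9\delta)_+\le\alpha_\delta\le(d^\sigma_e-\delta)_+$. Consequently
$$|\gamma_e|\le18,\qquad\gamma_e=0\ \text{ if }d_e^\sigma\le\delta,\qquad\sum_\delta\delta\,\gamma_e(\sigma,\delta)=d_e^\sigma.\tag{6}$$
Moreover, $\gamma_e$ is given by a fixed formula in $(\delta,\tau(i),\tau(j))$, and it vanishes when $\tau(i)=\tau(j)$.

(b) *An unbiased estimate.* For each sign vector $s$, fix a maximizer $c=\sum_\sigma\mu_\sigma d^\sigma$ in the definition of $\operatorname{wd}(F)$. Given $s$, create *items* as follows. Independently for each $\sigma$ and each $\delta<\max d$, the number of items of type $(\sigma,\delta)$ is Poisson with mean $\delta\mu_\sigma$. The total number is almost surely finite. Each item receives an independent infinite string of uniform bits, called its *tag*.

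For any pair $g$ and any $\omega>0$, summing a geometric series shows that, given $s$,
$$\#\{\text{items with }d_g^\sigma>\omega\delta\}\ \text{ is Poisson with mean at most }2c_g/\omega\le2\rho_g/\omega.\tag{7}$$
Put $Y_e:=\ell_e^{-1}\sum_{\text{items}}\gamma_e(\sigma,\delta)$. Since $\ell_e>1/2$ and $\rho_e\le1$, statements (6) and (7) give
$$\mathbb E[Y_e\mid s]=c_e/\ell_e,\qquad\mathbb EY_e^2=O(1).\tag{8}$$
In particular, $\operatorname{wd}(F)=\mathbb E\sum_es_eY_e$.

(c) *The message.* Fix an integer $b\ge1$. For each link $g$ and each item for which $g$ is active, write a record containing

- the values of $\sigma$ and $\tau$ at the two ends of $g$,
- the first $b$ bits of the tag, and
- in unary, the integer $t\ge0$ with $2^t<d_g^\sigma/(\omega_g\delta)\le2^{t+1}$.

A record is self-delimiting and has $O(\log n+b+t)$ bits. Together with $g$, it determines $\delta$. Let $Z_b$ consist of the sorted lists of records, one list for each link.

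By (7), the expected number of records of $g$ with a given $t$ is at most $2^{1-t}\lambda_g$. So the list of $g$ has $O(\lambda_g(\log n+b))$ bits in expectation. This bounds its entropy conditional on the number of its records.

That number has mean at most $2\lambda_g$. By comparison with the geometric distribution, a nonnegative integer variable of mean $\nu$ has entropy at most
$$\log(1+\nu)+\nu\log(1+1/\nu)\le\nu+\sqrt\nu.$$
Summing over the links, we get
$$H(Z_b)=O(S(\log n+b)).\tag{9}$$

(d) *Decoding.* For $e=\{i,j\}\in F$, consider the formal integer combination of symbols
$$D_e:=\sum_{\text{items}}\big([\delta,\mathrm{tag}_b,\tau(i)]-[\delta,\mathrm{tag}_b,\tau(j)]\big),$$
where $\mathrm{tag}_b$ is the truncated tag. This sum telescopes along the path from $i$ to $j$ in the frame. By (5), each link contributes only through its records. The frame does not depend on $s$, so $D_e$ is a function of $Z_b$.

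Define $Y_e^b$ from $D_e$ as follows. Consider each value of $(\delta,\mathrm{tag}_b)$ whose terms in $D_e$, after cancellation, are exactly
$$[\delta,\mathrm{tag}_b,\tau']-[\delta,\mathrm{tag}_b,\tau'']\qquad\text{with }\tau'\ne\tau''.$$
Evaluate the formula for $\gamma_e$ at $(\delta,\tau',\tau'')$ and truncate the result to $[-18,18]$. Add these numbers and divide by $\ell_e$.

Let $X_e$ count the items with $\tau(i)\ne\tau(j)$. Only these items contribute to $Y_e$ or $D_e$. Hence $|Y_e|,|Y_e^b|\le36X_e$, and $Y_e^b=Y_e$ whenever these items have distinct truncated tags. Given $s$ and the types of the items, this fails with probability at most $X_e^22^{-b}$.

Let $r,r'$ be the roots of $i,j$. An item counted by $X_e$ either activates a link on one of the two lower paths, or satisfies $d(\sigma(r),\sigma(r'))>\delta/n$. Since $\rho_g\le\lambda_g$, condition (i) gives $\rho(r,r')=O(n^2)$. By (7), $X_e$ is therefore, given $s$, a Poisson variable with mean $O(n^3)$. Thus
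$$\mathbb E(Y_e^b-Y_e)^2\le72^2\,2^{-b}\,\mathbb EX_e^4=O(n^{12}2^{-b}).\tag{10}$$

(e) *Summation.* Put $b_0:=\lceil12\log_2n\rceil$. By (10),
$$Y_e=Y_e^{b_0}+\sum_{b\ge b_0}(Y_e^{b+1}-Y_e^b)$$
in $L^2$. The first term is a function of $Z_{b_0}$, and its second moment is $O(1)$ by (8) and (10). The term with index $b$ is a function of $Z_{b+1}$, and its second moment is $O(2^{b_0-b})$. Lemma 5 and (9) give
$$\operatorname{wd}(F)=O\Big(\sum_{b\ge b_0}\sqrt{2^{b_0-b}\,|F|\,S\,(\log n+b)}\Big)=O\big(\sqrt{|F|\,S\log n}\big).\qquad\square$$

**Theorem 7.** *For every metric $d$ on $N$, every $E$, and every $\ell\in\mathbb R^E_{>0}$,*
$$\operatorname{wd}(E)=O\big(\sqrt{|E|\,m\log n}\big).$$

*Proof.* Repeated use of Lemma 4 partitions $E_\Delta$ into sets $F_0,F_1,\dots$ with $|F_j|\le2^{-j}|E_\Delta|$, each covered by a frame of size at most $m_\Delta$. Lemma 6 gives $\operatorname{wd}(E_\Delta)=O(\sqrt{|E_\Delta|\,m_\Delta\log n})$. Sum over $\Delta$ and apply the Cauchy–Schwarz inequality. □

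## 5 Optimal sparsifiers

We now return from the cone to the flows. The next lemma uses the fact that Theorem 7 holds for all lengths.

**Lemma 8.** *Let $f$ be a flow with support $E$, where $q:=|E|\ge100$. There is $s\in\{0,\pm1\}^E$ with at least $q/8$ entries equal to $-1$ such that*
$$\Big|\sum_es_ef_ec_e\Big|\le O\Big(\sqrt{\frac{m\log n}q}\Big)\sum_ef_ec_e\qquad(c\in\mathcal C).$$

*Proof.* By Theorem 7, choose a positive $\theta=O(\sqrt{m\log n/q})$ with $\operatorname{wd}(E)\le\theta q$ for all $\ell$. For $u\in\mathbb R_{\ge0}^E$, define the symmetric compact convex set
$$K(u):=\Big\{s\in[-1,1]^E\ \Big|\ \Big|\sum_es_ef_ec_e\Big|\le\sum_eu_ef_ec_e\ \ (c\in\mathcal C)\Big\}.$$
Put $\mathcal U:=\{u\ge0\mid\operatorname{vol}K(u)\ge1.9^q\}$. This set contains $\mathbf 1$ and is closed under increasing coordinates. It is convex by the Brunn–Minkowski inequality, because
$$K(\beta u+(1-\beta)u')\supseteq\beta K(u)+(1-\beta)K(u')\qquad(0\le\beta\le1).$$

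Put $A:=1000$. We claim that $9A^2\theta\mathbf 1\in\mathcal U$. Otherwise, separation gives $w\ge0$ with $\sum_ew_e=q$ and
$$w^\top u\ge9A^2\theta q\qquad(u\in\mathcal U).\tag{11}$$
Put $v_e:=1+w_e/A$ and $\ell_e:=v_e/f_e$. Draw $s$ uniformly from the box $\prod_e[-1/v_e,1/v_e]$. This box lies in $[-1,1]^E$ and has volume at least $2^q\exp(-q/A)$. Let
$$R_\pm:=\max\Big\{\pm\sum_es_ef_ec_e\ \Big|\ c\in\mathcal C,\ f_ec_e\le v_e\ (e\in E)\Big\}.$$
We have $s_ef_ec_e=(v_es_e)c_e/\ell_e$. The vector $(v_es_e)$ is uniform in $[-1,1]^E$, and unbiased independent rounding turns it into a uniform sign vector. Jensen's inequality therefore gives $\mathbb ER_\pm\le\theta q$. So $R_++R_-\le4\theta q$ on at least half of the box.

For such an $s$, LP duality gives $u^\pm\ge0$ with $v^\top u^\pm=R_\pm$ and $\pm\sum_es_ef_ec_e\le\sum_eu_e^\pm f_ec_e$ on $\mathcal C$. Thus $u:=u^++u^-$ satisfies $s\in K(u)$ and $v^\top u\le4\theta q$. Round $u$ upward by setting
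$$k_e:=\Big\lfloor\frac{v_eu_e}{4A\theta}\Big\rfloor,\qquad u^k_e:=\frac{4A\theta(k_e+1)}{v_e}.$$
Then $s\in K(u^k)$ and $\sum_ek_e\le q/A$. There are at most $(\mathrm e(A+1))^{q/A}$ such nonnegative integer vectors $k$. For one of them,
$$\operatorname{vol}K(u^k)\ge\tfrac12\,2^q\big(\mathrm e^2(A+1)\big)^{-q/A}\ge1.9^q .$$
But $w^\top u^k\le A\,v^\top u^k\le8A^2\theta q$, which contradicts (11). This proves the claim.

Put $K:=K(9A^2\theta\mathbf 1)$. For uniform $y\in[0,1]^E$, the expected number of $\xi\in\{0,1\}^E$ with $y-\xi\in K$ equals $\operatorname{vol}K$. So some $y$ has at least $1.9^q$ such vectors $\xi$. A Hamming ball of radius $q/4$ has at most $1.76^q$ points, so two of these vectors differ in more than $q/4$ coordinates. Their difference lies in $2K\cap\{0,\pm1\}^E$. Either it or its negative is the required vector. □

**Theorem 9.** *For every metric $d$ on $N$, every nonnegative flow $f$, and every $0<\varepsilon\le1$, there is an $\varepsilon$-sparsifier of $f$ for $d$ with $O(\varepsilon^{-2}m\log n)$ pairs.*

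*Proof.* While the support has more than $C\varepsilon^{-2}m\log n$ pairs, apply Lemma 8 and replace $f_e$ by $(1+s_e)f_e$. Each step leaves at most $7/8$ of the support. The relative errors of the steps therefore sum to $O(\varepsilon/\sqrt C)$, which is at most $\varepsilon/2$ for a large constant $C$. Every cost is multiplied by a factor between $1-\varepsilon/2$ and $\exp(\varepsilon/2)\le1+\varepsilon$. □

Together with the trivial bound $\binom m2$, this is best possible.

**Theorem 10.** *For all $m\ge2$ and $n\ge4$ there is a metric $d$ on $N$ with the following property. For $0<\varepsilon\le1/400$, every $\varepsilon$-sparsifier of the all-one flow for $d$ has $\Omega(\min\{m^2,\varepsilon^{-2}m\log n\})$ pairs.*

*Proof.* At least one pair is always needed, so we may assume $m\ge10^4$. Put
$$b:=\min\{\lfloor\log_2n\rfloor-1,\ \lfloor m/10^4\rfloor\}\ge1.$$
Since $2b+2^b\le n$, we may let $N$ contain the elements $(r,\zeta)\in\{1,\dots,b\}\times\{\pm1\}$ and the strings $z\in\{\pm1\}^b$. Put $d((r,\zeta),z):=3+\zeta z_r$, and give all other pairs of distinct locations distance 3. All nonzero distances lie in $[2,4]$, so $d$ is a metric.

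Let $f'$ be an $\varepsilon$-sparsifier of $f=\mathbf 1$ with $q$ pairs. Placing $i$ at one location and all other objects at another shows that
$$\sum_jf'_{ij}\ge(1-\varepsilon)(m-1)\ge m/4.$$
Put $D:=\max\{2b,\lceil4q/m\rceil\}$. At least $m/2$ objects lie in at most $D$ pairs of $\operatorname{supp}f'$. Call them *light*.

Put each object $j$ into a set $R$ independently with probability $1/2$. Place each $j\in R$ at an independent uniform location $(r_j,\zeta_j)$. Let $\xi_{jr}:=\zeta_j$ if $j\in R$ and $r_j=r$, and $\xi_{jr}:=0$ otherwise. For $i\notin R$, let $z^i_r\in\{\pm1\}$ be the sign of $\sum_{j\ne i}f'_{ij}\xi_{jr}$, with ties broken arbitrarily. Complete the assignment to $\sigma^\pm$ by placing each $i\notin R$ at $\pm z^i$.

Pairs inside $R$ and pairs outside $R$ cost the same under $\sigma^+$ and $\sigma^-$. Hence
$$Q_{f'}(\sigma^+)-Q_{f'}(\sigma^-)=2\sum_{i\notin R}\sum_r\Big|\sum_{j\ne i}f'_{ij}\xi_{jr}\Big|.\tag{12}$$
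The corresponding difference for $f$ is at most $2\sum_{i\notin R}\sum_r|\sum_{j\ne i}\xi_{jr}|$, whose mean is at most $m\sqrt{bm}$. Since $Q_f\le2m^2$, the mean of (12) is at most $m\sqrt{bm}+4\varepsilon m^2$.

For a lower bound, let $T$ be a sum of $D$ independent copies of $\xi_{jr}$, and put $\nu:=D/(2b)\ge1$. Then $\mathbb ET^2=\nu$ and $\mathbb ET^4\le4\nu^2$, so Hölder's inequality gives $\mathbb E|T|\ge\sqrt\nu/2$.

For a light $i$, pad its nonzero flows with zeros to a list of length $D$. The expected absolute value of a weighted sum of independent copies is a convex symmetric function of the weights. Replacing the weights by their average therefore gives
$$\mathbb E\Big|\sum_{j\ne i}f'_{ij}\xi_{jr}\Big|\ge\frac m{4D}\,\mathbb E|T|.$$
The event $i\notin R$ is independent of this sum. So the mean of (12) is at least $m^2\sqrt{b/D}/23$, and
$$\sqrt{b/D}\le23\big(4\varepsilon+\sqrt{b/m}\big).\tag{13}$$

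The right side is at most $0.46$. Hence $D>2b$, so $D=\lceil4q/m\rceil$ and $q\ge mD/8$. Inequality (13) also gives $D=\Omega(\min\{m,b/\varepsilon^2\})$. The theorem follows from the choice of $b$. □

## 6 Sparse LP relaxations

The LP relaxation of the standard formulation has a probability vector $x_i$ on $N$ for each object. For each pair $e=\{i,j\}\in\operatorname{supp}f$ it has variables $y_{ikjl}\ge0$ with
$$\sum_ly_{ikjl}=x_{ik},\qquad\sum_ky_{ikjl}=x_{jl}.$$
Let $W_e(x)$ be the minimum of $\sum_{k,l}d(k,l)y_{ikjl}$ under these constraints. The LP bound is
$$\mathrm{LP}(a,f):=\min_x\ a^\top x+\sum_ef_eW_e(x).$$
Orient each pair and put $x^e:=x_i-x_j$. Since $d$ is a metric, Kantorovich–Rubinstein duality gives
$$W_e(x)=\max\{\varphi^\top x^e\mid|\varphi_k-\varphi_l|\le d(k,l)\ \ (k,l\in N)\}.\tag{14}$$

We describe one round of the algorithm. Let $E:=\operatorname{supp}f$, and suppose that $q:=|E|\ge16m$. Put $t:=\lfloor q/(16m)\rfloor$ and $h:=2\lceil\log_2m\rceil$. We distribute the pairs among *layers* $A_1,\dots,A_t$ and a set $B$, all initially empty, and choose certain paths along the way. A pair in a layer is *free* while it lies on fewer than $8th$ chosen paths.

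Process the pairs $e\in E$ in order of nonincreasing flow.

- If every layer has a path of at most $h$ free pairs between the ends of $e$, put $e$ in $B$ and choose one such path in each layer.
- Otherwise, add $e$ to a layer that has no such path.

Every pair $g$ on a path chosen for $e$ satisfies $f_g\ge f_e$.

**Lemma 11.** $|B|\ge3q/4$.

*Proof.* The chosen paths have total length at most $qth$, so at most $q/8$ pairs in the layers are not free at the end.

The pairs of one layer that remain free contain no cycle of length at most $h$, since the last pair of such a cycle would not have been added. A graph on $m$ nodes with more than $2m$ edges has a subgraph of minimum degree at least 3, and breadth-first search there finds a cycle of length at most $h$. So the layers contain at most $2mt\le q/8$ free pairs. □

Choose independent uniform signs $s_e$ for $e\in B$, and put $s_e:=0$ elsewhere. Define
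$$f^\pm_e:=(1\pm s_e)f_e,\qquad L:=\log(mn),\qquad\eta:=C_1\sqrt{hL/t},$$
where $C_1$ is a sufficiently large constant.

**Lemma 12.** *For each fixed metric $d$, with probability at least $1-(mn)^{-4}$,*
$$\Big|\sum_{e\in B}s_ef_ed_e^\sigma\Big|\le\eta\,Q_f(\sigma)\qquad\text{for all }\sigma.$$

*Proof.* We consider the values $\kappa\in2^{\mathbb Z}$ for which $B_\kappa:=\{e\in B\mid\kappa\le f_e<2\kappa\}$ is nonempty. For each such $\kappa$ and each layer $r$, fix a maximal spanning forest of $\{g\in A_r\mid f_g\ge\kappa\}$. List the nodes of each tree in depth-first order. The two ends of any $e\in B_\kappa$ lie in the same list.

Given $\sigma$, put $Q:=Q_f(\sigma)$ and choose a layer $r$ with $\sum_{g\in A_r}f_gd^\sigma_g\le Q/t$. Let $\Lambda_\kappa$ be the sum of $d^\sigma$ over consecutive nodes in the lists for $(r,\kappa)$. It is at most twice the length of the forest, so
$$\sum_\kappa\kappa\Lambda_\kappa\le4Q/t.\tag{15}$$

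If $\Lambda_\kappa=0$, then $B_\kappa$ contributes nothing. Otherwise put $J:=\lceil\log_2m\rceil$ and $\delta_j:=2^{-j}\Lambda_\kappa$. For $0\le j\le J$, cut the lists greedily into pieces of length at most $\delta_j$. Fewer than $2^j$ cuts are needed.

Move each node to the location of the first node of its piece. For $e\in B_\kappa$, let $\beta_e^j$ be the resulting distance of $e$ if it exceeds $3\delta_j$, and zero otherwise. Then
$$\beta^0=0,\qquad|\beta_e^j-d_e^\sigma|\le5\delta_j,\qquad\beta^j_e=0\ \text{ if }d_e^\sigma\le\delta_j .$$
Put $\beta_e^{J+1}:=d_e^\sigma$, and let $\psi^j:=\beta^{j+1}-\beta^j$ for $0\le j\le J$.

We have $|\psi_e^j|\le8\delta_j$ and $|\psi^J_e|\le5d^\sigma_e$. For $j<J$, the entry $\psi^j_e$ vanishes unless $d^\sigma_e>\delta_j/2$. Hence $\sum_j|\psi_e^j|=O(d^\sigma_e)$. The numbers $Q_{\kappa j}:=\sum_{e\in B_\kappa}f_e|\psi_e^j|$ therefore satisfy
$$\sum_{\kappa,j}Q_{\kappa j}=O(Q).\tag{16}$$

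For $j\le J$, the vector $\beta^j$ is determined by the following data: $r$, $\kappa$, the cuts, the locations of the fewer than $2^{j+1}$ pieces in lists that were cut, and the position of $3\delta_j$ among the values of $d$. For each $\kappa$ there are at most $n^m$ vectors $\beta^{J+1}$. So, as $\sigma$ and $\kappa$ vary, there are $(mn)^{O(2^j)}$ possible vectors $\psi^j$.

By Hoeffding's inequality and a union bound, with probability at least $1-(mn)^{-4}$, all of them satisfy
$$\Big|\sum_{e\in B_\kappa}s_ef_e\psi_e^j\Big|=O\Big(\sqrt{2^jL\sum_{e\in B_\kappa}(f_e\psi^j_e)^2}\Big)=O\big(\sqrt{L\,\kappa\Lambda_\kappa\,Q_{\kappa j}}\big).$$
Sum over $\kappa$ and $j$. By (15), (16), and the Cauchy–Schwarz inequality, the total is $O(Q\sqrt{L(J+1)/t})$. □

For the LP bound we keep an optimal dual solution and repair its sampling error along the chosen paths.

**Lemma 13.** *For each fixed metric $d$ and each fixed $a$, with probability at least $1-(mn)^{-4}$, both choices of sign satisfy*
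$$\mathrm{LP}(a,(1+\eta)f^\pm)\ge\mathrm{LP}(a,f).$$

*Proof.* By (14) and the minimax theorem, there are 1-Lipschitz vectors $\varphi^e$, independent of $s$, such that
$$a^\top x+\sum_ef_e(\varphi^e)^\top x^e\ge\mathrm{LP}(a,f)\qquad\text{for all feasible }x.\tag{17}$$

Put $A:=\bigcup_rA_r$. Averaging over the $t$ paths chosen for $e\in B$ gives $x^e=\sum_{g\in A}P_{ge}x^g$. Here $P_{ge}=\pm1/t$ if $g$ lies on one of these paths, and $P_{ge}=0$ otherwise. Thus
$$\sum_{e\in B}s_ef_e(\varphi^e)^\top x^e=\sum_{g\in A}(\Phi^g)^\top x^g,\qquad\Phi^g:=\sum_{e\in B}s_ef_eP_{ge}\varphi^e .$$

Each difference $\Phi^g_k-\Phi^g_l$ is a sum of at most $8th$ independently signed terms, each of absolute value at most $f_g\,d(k,l)/t$. Apply Hoeffding's inequality and a union bound over $(g,k,l)$. With probability at least $1-(mn)^{-4}$, every $\Phi^g$ is $\eta f_g$-Lipschitz.

On this event, (14) gives $|(\Phi^g)^\top x^g|\le\eta f_gW_g(x)$ for all feasible $x$. Since $f^\pm_g=f_g$ on $A$,
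$$\sum_ef_e^\pm W_e(x)\ \ge\ \sum_ef_e^\pm(\varphi^e)^\top x^e\ \ge\ \sum_ef_e(\varphi^e)^\top x^e-\eta\sum_ef_e^\pm W_e(x).$$
Together with (17), this proves the lemma. □

**Theorem 14.** *There is a randomized polynomial-time algorithm which, given only a nonnegative flow $f$, the number $n$, and $0<\varepsilon\le1$, returns a flow $f'$ supported on $O(\varepsilon^{-2}m\log m\log(mn))$ pairs of $\operatorname{supp}f$. For each fixed metric $d$ on $N$ and each fixed $a\in\mathbb R^{M\times N}$, with probability at least $1-1/(mn)$,*
$$Q_f(\sigma)\le Q_{f'}(\sigma)\le(1+\varepsilon)Q_f(\sigma)\ \text{ for all }\sigma,\qquad\mathrm{LP}(a,f')\ge\mathrm{LP}(a,f).$$

*Proof.* While $q>C\varepsilon^{-2}mhL$, perform a round. Take whichever of $f^+,f^-$ has the smaller support, and multiply it by $1+2\eta$. Here $\eta$ may be rounded up to a power of two. By Lemma 11, the new support has at most $5q/8$ pairs. Hence the values of $\eta$ over all rounds sum to $O(\varepsilon/\sqrt C)$, which is at most $\varepsilon/6$ for a large constant $C$.

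Apply Lemmas 12 and 13 in each round, conditionally on the earlier rounds. There are at most $m^2/2$ rounds, so all of them succeed with probability at least $1-1/(mn)$.

A successful round does not lower the LP bound, because that bound is nondecreasing in the flow. It multiplies each cost by a factor between $(1+2\eta)(1-\eta)\ge1$ and $(1+2\eta)(1+\eta)\le\exp(3\eta)$. The product of the upper factors is at most $\exp(\varepsilon/2)\le1+\varepsilon$. □

If $a\ge0$, then on the event of Theorem 14,
$$\frac{\mathrm{LP}(a,f)}{1+\varepsilon}\le\frac{\mathrm{LP}(a,f')}{1+\varepsilon}\le\mathrm{OPT}(a,f).$$
The middle term is thus a valid lower bound that loses at most a factor $1+\varepsilon$ against the full relaxation. It is computed from an LP with $O(\varepsilon^{-2}mn^2\log m\log(mn))$ variables.

## 7 Conclusion and future work

For nonnegative flows, metric distances, $n\ge4$, and $\varepsilon\le1/400$, we determined up to an absolute constant how many interacting pairs a reweighted QSAP instance needs in the worst case. With additional logarithmic factors, the reduction can be computed in randomized polynomial time, and for each fixed instance it retains the standard LP bound with high probability.

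The constants in our proofs are large, and we have made no computational experiments. It remains open whether the bound of Theorem 9 can be attained in polynomial time. It would also be useful for branch-and-bound to know how many pairs are needed to preserve the LP bound for all linear costs simultaneously.
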